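\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Wasserstein barycenters are hard to compute on average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

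\begin{abstract}
Altschuler and Boix-Adser\`a proved that Wasserstein barycenters are NP-hard to compute in high dimension, and raised the question of whether inputs drawn from a generative process are easier. We show that the difficulty persists for the simplest such process. Take $k$ clouds of $n$ points in $\R^d$ with independent, identically distributed coordinates, for instance Gaussians or fair bits. The dimension may be any fixed power of $n$, and $k$ may range from nearly logarithmic to a small power of $n$. Under the partite planted clique conjecture, every polynomial-time algorithm fails to compute a barycenter on all but a negligible fraction of these inputs. The result extends to approximate solutions, to the optimal value for Gaussian inputs, and to other Optimal Transport metrics for binary inputs. For logarithmically many clouds, quasi-polynomial hardness of ordinary planted clique implies that efficient algorithms miss a constant fraction of the optimal gain over a random matching. The proofs combine a sharp estimate for a random Multimarginal Optimal Transport problem with a new way of embedding a graph into a random point cloud.
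\end{abstract}

\section{Introduction}\label{sec:intro}

The Wasserstein barycenter is a standard notion of mean for probability distributions on a geometric domain~\cite{AC11}. For equally weighted distributions $\mu_1,\dots,\mu_k$ on $\R^d$, it is a solution of
\begin{equation}\label{eq:bary}
\OPT=\min_\nu F(\nu),\qquad F(\nu)=\frac1k\sum_{i=1}^k\cW^2(\mu_i,\nu),
\end{equation}
where $\cW$ is the $2$-Wasserstein distance. Barycenters are used to merge posterior distributions, to average shapes, and to cluster documents. In such applications each $\mu_i$ is typically a cloud of $n$ sample points.

The worst-case complexity of~\eqref{eq:bary} was settled by Altschuler and Boix-Adser\`a. The problem is solvable in polynomial time for every fixed $d$~\cite{AB21}, and it is NP-hard when $d$ may grow~\cite{AB22}. Their hard instances, however, are built from edge-indicator vectors of graphs and look nothing like samples. Barycenters of Gaussian distributions, by contrast, are efficiently computable in high dimension~\cite{ACGS21}. Accordingly, \cite[\S5]{AB22} proposes to study inputs that come from a generative process. The basic question is the following.
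\begin{center}
\emph{Is there a polynomial-time algorithm that computes barycenters of typical point clouds?}
\end{center}
NP-hardness says nothing about this. It is consistent with some heuristic, such as column generation or alternating minimization with restarts, solving almost every instance quickly.

\subsection{Contributions}

We study \emph{random clouds}. Each $\mu_i$ is uniform on $n$ points, and all $nkd$ coordinates are independent with a common law $\cD$. Nothing is planted in the input. The law may be uniform on $\{-1,1\}$, standard Gaussian, or any other samplable law with mean $0$, variance $1$ and finite moments; see \S\ref{ssec:notation}. Throughout, $n\to\infty$, and $d=d(n)$ and $k=k(n)$ are polynomial-time computable and satisfy
\begin{equation}\label{eq:range}
n^{\delta}\le d\le n^{1/\delta},\qquad 20\ln n\le k\le\min(n,d)^{1/1000}
\end{equation}
for an arbitrary fixed $\delta\in(0,1]$. The numerical constants are not optimized.

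Our lower bounds are conditional, as superpolynomial lower bounds for this problem must be unless one proves $\mathsf P\ne\mathsf{NP}$. We use the partite planted clique conjecture (Hypothesis~\ref{hyp:part}) and the quasi-polynomial hardness of ordinary planted clique (Hypothesis~\ref{hyp:quasi}). Algorithms may be randomized, and probabilities are over both the input and the algorithm.

\subsubsection{Average-case complexity of Wasserstein barycenters}

Our main result answers the question negatively. An efficient algorithm cannot solve even an inverse-polynomial fraction of instances.

\begin{theorem}[Average-case hardness]\label{thm:main}
Assume Hypothesis~\ref{hyp:part}, let $k\ge300\ln n\ln\ln n$, and fix $C\ge0$. On random clouds, every polynomial-time algorithm has probability $n^{-\omega(1)}$ of outputting a discrete measure $\nu$ with
\[
F(\nu)\le\OPT+C\sqrt{d\ln n/k^3}.
\]
\end{theorem}

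For example, barycenters of uniformly random point clouds in $\{0,1\}^d$ are hard to compute. The algorithm is not asked to certify its answer, and it may behave arbitrarily on the inputs where it fails.

The results of~\cite{AB22} apply even to algorithms that return only the number $\OPT$. This also has an average-case counterpart.

\begin{theorem}[Hardness of the value]\label{thm:value}
Assume Hypothesis~\ref{hyp:part}, let $k\ge300\ln n\ln\ln n$, and let $\cD$ be standard Gaussian. For every $C$ there is a $C'$ such that every polynomial-time algorithm, for all large $n$, has probability less than $n^{-C}$ of computing $\OPT$ to additive accuracy $n^{-C'}$.
\end{theorem}

\subsubsection{Approximability on random clouds}

Random points in high dimension are nearly orthogonal, so most of $\OPT$ is a cost that every solution pays. If the points matched to each atom of the barycenter were exactly orthogonal, the cost would be
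\[
F_0=\frac{k-1}{k^2n}\sum_v\|x_v\|^2,
\]
where the sum is over all $nk$ input points. This is essentially the cost of a random matching. We therefore measure a solution by its \emph{gain} $\Gamma(\nu)=F_0-F(\nu)$, and write $\Gamma^*=F_0-\OPT$. The next result is unconditional.

\begin{theorem}[The optimal gain]\label{thm:gain}
On random clouds, with probability $1-n^{-\omega(1)}$,
\[
\Gamma^*=\big(1+O(1/k)\big)\cdot2\sqrt{d\ln n/k}.
\]
For Gaussian $\cD$, a polynomial-time greedy algorithm has expected gain at least $\big(\frac{2\sqrt2}{3}-o(1)\big)\cdot2\sqrt{d\ln n/k}$.
\end{theorem}

Thus about $94\%$ of the gain is easy to obtain, and Theorem~\ref{thm:main} rules out a fraction $1-O(1/k)$. For logarithmic $k$ we show that a constant fraction is out of reach.

\begin{theorem}[Constant-factor inapproximability]\label{thm:const}
Assume Hypothesis~\ref{hyp:quasi}. There are constants $c,C>0$ such that if $C\ln n\le k\le c\ln^2n$, then on random clouds every polynomial-time algorithm has probability $n^{-\omega(1)}$ of outputting $\nu$ with
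\[
\Gamma(\nu)\ge\Big(1-\frac{c\ln n}{k}\Big)\Gamma^*.
\]
In particular, for $k=\lceil C\ln n\rceil$ the gain is hard to approximate within some constant factor.
\end{theorem}

\subsubsection{Generalized Wasserstein barycenters}

Let $\cW_{p,q}$ be the $p$-Wasserstein distance over $(\R^d,\ell_q)$. Following~\cite{AB22}, consider the problem of minimizing $\frac1k\sum_i\cW_{p,q}^p(\mu_i,\nu)$.

\begin{theorem}[Other transport metrics]\label{thm:pq}
Fix $p,q\in(1,\infty)$ and let $\cD$ be uniform on $\{-1,1\}$. Then Theorem~\ref{thm:main} holds for the $(p,q)$-barycenter problem, with additive error $C\,d^{p/q-1}\sqrt{d\ln n/k^3}$.
\end{theorem}

\subsection{Techniques}

\paragraph{The obstacle: there is nothing to detect.}
Most reductions from planted clique end in a problem that has a planted solution of its own. Ours has none. A reduction could plant an unusually good solution, but the algorithm is free to fail on such atypical inputs. The worst-case toolkit of~\cite{AB21hard}, on which~\cite{AB22} relies, does not apply either, because it queries the algorithm on adaptively chosen marginals.

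\paragraph{Starting point: planting at the natural strength.}
Each atom of a barycenter is the mean of a tuple $S$ consisting of one point from each cloud. Suppose we pick one of the $n^k$ tuples at random and correlate its points slightly, with likelihood ratio $e^{H_S}$. An algorithm that outputs a tuple $\hat S$ then finds the chosen one with probability
\[
\E\big[n^{-k}e^{H_{\hat S}}\big],
\]
where the expectation is over \emph{unplanted} random clouds. So if the algorithm finds tuples with $H_{\hat S}\ge k\ln n-O(\ln n)$ in unplanted inputs, it finds planted tuples with inverse-polynomial probability. This change of measure is classical~\cite{JP00,ACO08}. Two new ingredients are needed to use it.

\paragraph{Barycenters contain extremal tuples.}
We must show that the barycenter reaches the first-moment bound $k\ln n$ up to an additive $O(\ln n)$. An estimate that is correct only to leading order would lose a superpolynomial factor. It is also not enough that one such tuple exists, since the barycenter has to cover all $nk$ points evenly. We construct a coupling with almost all of its mass on tuples whose score lies in a window of width one.

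\paragraph{Embedding a graph into a random point cloud.}
We must also turn a graph with a hidden clique into points with the likelihood ratio above, for an arbitrary law $\cD$. We generate the points one coordinate at a time and keep a running likelihood ratio $\ell$ for every pair of points. Edges steer the next coordinate according to $\ell$, and non-edges according to $2-\ell$. A random pair therefore contributes the average factor $1$, while a clique pair contributes $\ell$. This gives a pointwise lower bound on the output density, which is why very small success probabilities can be handled.

\subsection{Related work}

\subsubsection{Algorithms}
Exact polynomial-time algorithms are known for fixed $k$~\cite{ABM16} and for fixed $d$~\cite{AB21,WRK26}. In general there is a $2$-approximation~\cite{Bor17}, and a recent approximation scheme of Wang and Xie (see the accounts in~\cite{CMSD26,WRK26}). These guarantees are relative to $\OPT$. On random clouds a single atom at the origin is already a $(1+O(1/k))$-approximation, so they are consistent with our results and give no information about the gain.

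\subsubsection{Hardness}
Besides~\cite{AB22}, NP-hardness is known for barycenters with prescribed sparsity~\cite{BP19,ISZ21} and for several other multimarginal problems~\cite{AB21hard}. All of these results concern worst-case inputs. We know of no earlier average-case hardness result for Wasserstein barycenters.

\subsubsection{Planted clique and random optimization}
Reductions from planted clique to statistical problems were developed in~\cite{BR13,MW15,BB19,BB20}, among many others. For Gaussian points, one could pass from a graph to a Gram matrix using rejection kernels~\cite{MW15} and a comparison of Wigner and Wishart matrices~\cite{BDER16,BB19}. Our embedding can be viewed as a sequential rejection kernel that needs no rotation invariance. It is inspired by posterior matching in feedback communication~\cite{SF11}. The amplification step, Proposition~\ref{prop:amp}, is a partite version of an argument of Hirahara and Shimizu~\cite{HS23,HS24}. The decoding step in Theorem~\ref{thm:value} is a real-valued analogue of the Goldreich--Levin theorem~\cite{GL89}.

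The closest random optimization problem is that of finding a submatrix with large average in a Gaussian matrix~\cite{BDN17,GL18}. It has independent entries and no marginal constraints. The greedy algorithm in Theorem~\ref{thm:gain}, including its constant, is adapted from Gamarnik and Li~\cite{GL18}.

\subsection{Outline}
Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:main} proves Theorems~\ref{thm:main}, \ref{thm:gain} and~\ref{thm:const}. Sections~\ref{sec:value} and~\ref{sec:pq} prove Theorems~\ref{thm:value} and~\ref{thm:pq}, and \S\ref{sec:disc} discusses what remains open. Auxiliary proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}\label{ssec:notation}

\paragraph{Parameters.}
All statements are for sufficiently large $n$. Set
\[
L=\ln n,\qquad B=d^{1/1000},\qquad I=(k-2)L,\qquad \sigma^2=\frac{2I}{\binom k2},\qquad \theta=\frac{\sigma}{\sqrt d}.
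\]
By~\eqref{eq:range} we have $k\le B$, $n\ge k^{1000}$, $I\le k^2/20$ and $\sigma^2\le4L/k\le1/5$. We also use
\[
m=\lfloor\min(n,d)^{1/20}\rfloor,\qquad \zeta=k^2e^{-k/(100L)}.
\]
Since $\zeta$ decreases in $k$ for $k\ge200L$, we have $\zeta=o(1)$ whenever $k\ge300L\ln L$.

\paragraph{The coordinate law.}
Formally, $\cD=\cD_n$ is any law on the rationals that can be sampled in $\poly(n)$ time and for which $z\sim\cD$ satisfies
\begin{equation}\label{eq:law}
|z|\le B,\qquad|\E z|\le1/d,\qquad|\E z^2-1|\le1/d.
\end{equation}
A fixed samplable law with mean $0$, variance $1$ and finite moments of all orders is presented to algorithms after rounding, to between $\ln^2n$ and $\poly(n)$ bits. Conditioning it on $|z|\le B$ gives~\eqref{eq:law} and changes the law of the whole input by $n^{-\omega(1)}$ in total variation. So our theorems cover these laws too.

\paragraph{Scores.}
The input points are $x_v\in\R^d$ for $v\in[k]\times[n]$. A \emph{tuple} $S$ is a set consisting of one label from each cloud. For a pair $e=\{u,v\}$, a coordinate $t\in[d]$ and a subset $A$ of a tuple, let
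\[
\xi_{e,t}=x_{u,t}\,x_{v,t},\qquad h_e=\theta\ip{x_u}{x_v}-\frac{\sigma^2}2,\qquad H_A=\sum_{e\subseteq A}h_e.
\]
We call $H_S$ the \emph{score} of $S$. A \emph{box} $T$ consists of a set $T_i$ of at most $\sqrt n$ labels from each cloud $i$. We write $S\in T$ if $S\subseteq\bigcup_iT_i$. In particular, a single tuple is a box.

\paragraph{Bit complexity.}
In algorithms, $\theta$ is replaced by a rational within $2^{-n}$ of it, and random choices are simulated to exponentially small total variation error. Neither change affects our estimates, and we do not mention them again.

\subsection{Multimarginal Optimal Transport formulation}

A \emph{coupling} is a probability distribution $P$ on tuples under which every label has probability $1/n$. Let
\[
U=\max_P\ip HP=\max_P\sum_SP_SH_S,
\]
where the maximum is over couplings.

\begin{prop}\label{prop:mot}
We have $\Gamma^*=2(U+I)/(k^2\theta)$. Moreover, given a discrete measure $\nu$, one can find in polynomial time a tuple $S$ with $H_S+I\ge k^2\theta\,\Gamma(\nu)/2$.
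\end{prop}

\begin{proof}
Let $\cost_S=\min_y\frac1k\sum_{v\in S}\|x_v-y\|^2$. It is standard that $\OPT=\min_P\ip{\cost}{P}$; see~\cite{ABM16} or~\cite[Proposition 2.1]{AB22}. The best $y$ is the mean, so
\[
\cost_S=\frac{k-1}{k^2}\sum_{v\in S}\|x_v\|^2-\frac{2(H_S+I)}{k^2\theta},
\qquad
\ip{\cost}{P}=F_0-\frac{2(\ip HP+I)}{k^2\theta}.
\]
This gives the first claim. For the second, compute optimal transport plans from $\nu$ to each $\mu_i$. At each atom of $\nu$, couple the $k$ conditional laws by the northwest-corner rule, which uses at most $nk$ tuples. The result is a coupling $P$ of polynomial support with $\ip{\cost}{P}\le F(\nu)$. Output the tuple of highest score in its support.
\end{proof}

\subsection{Toolbox for random clouds}

Call a set of points \emph{regular} if each of its points, and each pair $e=\{u,v\}$ of its points, satisfies
\[
\big|\|x_u\|^2-d\big|\le d^{0.6},\qquad|\ip{x_u}{x_v}|\le k\sqrt d,\qquad\Big|\sum_t\xi_{e,t}^2-d\Big|\le3d^{0.6}.
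\]
In a regular set $|h_e|\le k$ for all pairs. The next three lemmas are proved in Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:reg}
The input is regular with probability at least $1-e^{-k^2/4}$. The same holds conditionally on the value of one point, if that point is regular.
\end{lemma}

\begin{lemma}[Exponential moments]\label{lem:mgf}
Let $S$ be a tuple and $A\subseteq S$ a possibly empty subset. Condition on regular values of $(x_v)_{v\in A}$. Let $e$ range over the pairs in $S$ not contained in $A$, let $|s_e|\le2$, and put $Y_t=\theta\sum_es_e\xi_{e,t}$ and $y=B^4/\sqrt d$. Then $|Y_t|\le y$, $|\E Y_t|\le y^3$, and
\begin{align*}
\sum_t\E Y_t^2&=\sigma^2\sum_es_e^2+O(d^{-1/3}),\\
\E\exp\Big(\sum_es_eh_e\Big)&=\exp\Big(\frac{\sigma^2}2\sum_es_e(s_e-1)+O(d^{-1/3})\Big).
\end{align*}
\end{lemma}

\begin{lemma}[One coordinate]\label{lem:col}
Let $z_1,\dots,z_N\sim\cD$ be independent, where $N\le km$. For each pair $e=\{u,v\}$ let $|a_e|\le3$ and $0\le s_e\le k$. Then $\Pi=\prod_e(1+\theta a_ez_uz_v)^{s_e}$ always lies in $[1/2,2]$, and
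\[
\E\,\Pi=\exp\Big(\frac{\theta^2}2\sum_ea_e^2s_e(s_e-1)+O(d^{-1.1})\Big).
\]
\end{lemma}

\subsection{Planted clique}

Let $\cG(k,r)$ be the random graph with $k$ known parts of size $r$, in which vertices in different parts are joined independently with probability $1/2$. Let $\cG^+(k,r)$ be obtained from it by choosing one uniformly random vertex in each part and making these a clique. The \emph{advantage} of a test is the difference between its acceptance probabilities on the planted and unplanted distributions.

\begin{hyp}[Partite planted clique]\label{hyp:part}
No randomized polynomial-time test distinguishes $\cG^+(k,r)$ from $\cG(k,r)$ with advantage at least $1/2$ for infinitely many pairs $(k,r)$ with $k\le\sqrt r$.
\end{hyp}

This is the $k$-partite conjecture of Brennan and Bresler~\cite[Conjecture 2.3]{BB20}, who support it with low-degree and statistical query lower bounds. They conjecture hardness in the larger range $k=o(r)$.

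\begin{hyp}[Quasi-polynomial planted clique]\label{hyp:quasi}
There are $\gamma\in(0,1/2)$ and $c_0>0$ such that no randomized test running in time $N^{c_0\ln N}$ detects a planted clique of size $\lceil N^\gamma\rceil$ in $G(N,1/2)$ with advantage at least $1/2$ for infinitely many $N$.
\end{hyp}

This is the Strongish Planted Clique Hypothesis of~\cite{MRS21}, except that it is stated for all large $N$ and with a fixed constant in place of $N^{o(\log N)}$.

Our reduction recovers the clique only with small probability. The following proposition, proved in Appendix~\ref{app:amp}, shows that this is enough.

\begin{prop}[Amplification]\label{prop:amp}
Suppose an algorithm outputs the planted clique of $\cG^+(k,m)$ with probability at least $\beta\ge e^{-L^3}$. Then for every $r\le\sqrt m$, one can find a $k$-clique in $\cG^+(k,r)$ with probability $1-o(1)$, using $\lceil n/\beta\rceil$ calls to the algorithm and $\poly(n)$ additional time per call.
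\end{prop}

\section{Hardness of standard Wasserstein barycenters}\label{sec:main}

This section rests on two lemmas. The first says that optimal couplings nearly attain the first-moment bound. The second says that tuples this good can be used to find planted cliques.

\begin{lemma}[The optimal score]\label{lem:U}
With probability at least $1-2e^{-k^2/4}$, we have $(k-2)L-1\le U\le kL+3$.
\end{lemma}

\begin{lemma}[From high scores to planted cliques]\label{lem:red}
Suppose that on random clouds, with probability at least $\alpha\ge e^{-L^2}$, an algorithm outputs a box containing a tuple of score at least $kL-\Delta$. Then one call to it, together with $\poly(n)$ time, recovers the planted clique of $\cG^+(k,m)$ with probability at least $\alpha^2e^{-2\Delta-\zeta}/500$.
\end{lemma}

We first derive the theorems, and then prove the lemmas in \S\ref{ssec:U} and \S\ref{ssec:red}.

\begin{cor}\label{cor:box}
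Assume Hypothesis~\ref{hyp:part} and $k\ge300L\ln L$. For each fixed $C$, every polynomial-time algorithm has probability $n^{-\omega(1)}$ of outputting a box that contains a tuple of score at least $kL-CL$.
\end{cor}

\begin{proof}
Suppose the probability is at least $n^{-O(1)}$ for infinitely many $n$. Let $r=\lfloor\sqrt m\rfloor$, so that $r=n^{\Omega(1)}$ and $k\le\sqrt r$. Since $\zeta=o(1)$, Lemma~\ref{lem:red} and Proposition~\ref{prop:amp} give, for these $n$, a polynomial-time algorithm that finds a $k$-clique in $\cG^+(k,r)$ with probability $1-o(1)$.

Given a graph, run this algorithm for each of the polynomially many $n$ consistent with $(k,r)$, and accept if a $k$-clique is found. The graph $\cG(k,r)$ has a $k$-clique with probability at most $r^k2^{-\binom k2}=o(1)$. So the test has advantage $1-o(1)$ infinitely often, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
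We have $k^2\theta/2\le\sqrt{k^3L/d}$. So from a measure $\nu$ as in the theorem, Proposition~\ref{prop:mot} extracts a tuple of score at least $U-CL$. By Lemma~\ref{lem:U} this is at least $kL-(C+3)L$, except with probability $n^{-\omega(1)}$. Now apply Corollary~\ref{cor:box}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
By Lemma~\ref{lem:U}, $U+I=2kL(1+O(1/k))$. Also $\theta=2\sqrt{L/(kd)}\,(1+O(1/k))$. Substituting into Proposition~\ref{prop:mot} gives the formula for $\Gamma^*$. The greedy algorithm is analyzed in Appendix~\ref{app:greedy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Choose $c\in(0,1)$ with $7c<c_0(\delta/41)^2$. Choose $C\ge20$ such that $s^2e^{-s/100}\le c$ for all $s\ge C$. Then $\zeta\le cL^2$.

Suppose an algorithm attains the stated gain with probability at least $n^{-O(1)}$ for infinitely many $n$. By Proposition~\ref{prop:mot} and Lemma~\ref{lem:U}, with probability at least $n^{-O(1)}$ it yields a tuple with
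\[
H_S\ge(1-cL/k)(2I-1)-I\ge kL-\Delta,\qquad\text{where }\Delta=2cL^2+2L+1.
\]
By Lemma~\ref{lem:red} and Proposition~\ref{prop:amp}, for every $r\le\sqrt m$ we can then find a $k$-clique in $\cG^+(k,r)$ with probability $1-o(1)$ in time $\exp(5cL^2+O(L))$.

Now let $G$ have $N=\lfloor\sqrt m\rfloor$ vertices and a planted clique of size $w=\lceil N^\gamma\rceil$. Choose $k$ disjoint random vertex sets of size $r=\lfloor N/w\rfloor$. Reveal them one at a time. Since $k=o(w)$, each set has probability $1/e-o(1)$ of containing exactly one clique vertex, given that the earlier sets do. So all $k$ sets do with probability at least $3^{-k}$.

Make $n3^k$ independent choices of the sets and run the clique-finding algorithm on each. With probability $1-o(1)$ some choice has one clique vertex per set. For the first such choice, the edges between the sets are distributed as $\cG^+(k,r)$. Hence we find a $k$-clique with probability $1-o(1)$. With probability $1-o(1)$ the graph $G(N,1/2)$ has no $k$-clique, because $k\ge20\ln N$. The running time is at most $e^{7cL^2}$, and $\ln N\ge\delta L/41$. After trying every $n$ consistent with $N$, we obtain a test that contradicts Hypothesis~\ref{hyp:quasi}.
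\end{proof}

\begin{remark}
For $k=\lceil300L\ln L\rceil$, the random partition above costs only a factor $n^{O(\ln\ln n)}$. So for this $k$, Corollary~\ref{cor:box} and Theorems~\ref{thm:main}, \ref{thm:value} and~\ref{thm:pq} hold as soon as \emph{ordinary} planted clique has no test running in time $N^{O(\ln\ln N)}$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:U}}\label{ssec:U}

We build a coupling out of tuples whose score is just above $I$. To control correlations, we discard tuples in which some subset carries too much of the score. For $2\le a\le k$ let
\[
b_a=\begin{cases}\frac34(a-1)L,&a\le k/2,\\[2pt] I+1-\frac65(k-a)L,&a>k/2.\end{cases}
\]
Call $S$ \emph{good} if its points form a regular set, $H_S\in[I,I+1]$, and $H_A\le b_{|A|}$ for every $A\subseteq S$ with $|A|\ge2$. Put
\[
Z_S=e^{H_S}\,\mathbf 1[S\text{ is good}],\qquad\kappa=\PP\big(\cN(0,2I)\in[0,1]\big).
\]
Since $\kappa\sim(4\pi I)^{-1/2}$ and $I\le k^2/20$, we have $\kappa\ge1/k$.

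\begin{lemma}\label{lem:first}
If $v\in S$ and $x_v$ is regular, then $\E[Z_S\mid x_v]=\kappa\,(1+O(k^{-8}))$.
\end{lemma}

\begin{proof}
All expectations are conditional on $x_v$. We apply Lemma~\ref{lem:mgf} with conditioning set $\{v\}$.

\emph{The window.} Take all $s_e=1$, so that $H_S=\sum_tY_t-I$ and $\E e^{H_S}=1+O(d^{-1/3})$. Under the probability measure with density proportional to $e^{H_S}$, the $Y_t$ remain independent. By Taylor expansion, each has mean $\E Y_t^2+O(y^3)$ and variance $\E Y_t^2+O(y^3)$ under this measure. Since $dy^3\le d^{-1/3}$, the score $H_S$ then has mean $I+O(d^{-1/3})$ and variance $2I+O(d^{-1/3})$. The Berry--Esseen theorem gives
\[
\E\big[e^{H_S};\,H_S\in[I,I+1]\big]=\kappa+O(d^{-1/3}).
\]
It remains to show that the other conditions remove only $O(k^{-9})$ from this quantity. By Lemma~\ref{lem:reg}, regularity removes at most $e^{I+1-k^2/4}\le e^{-k^2/6}$. For the subsets, write $I_a=\binom a2\sigma^2/2$.

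\emph{Small subsets.} If $2\le|A|=a\le k/2$, then $I_a\le(a-1)L/2$. Hence
\[
\E\big[e^{H_S};\,H_A>b_a\big]\le e^{-b_a/4}\,\E e^{H_S+H_A/4}\le2e^{-b_a/4+5I_a/16}\le2n^{-(a-1)/32}.
\]
There are at most $k^a$ sets of size $a$, and $n\ge k^{1000}$. So these terms sum to $O(k^{-29})$.

\emph{Large subsets.} Let $k/2<|A|=a<k$ and $j=k-a$. Then
\[
I-I_a=I\,\frac{j(k+a-1)}{k(k-1)}\ge1.45\,jL.
\]
If $H_S\le I+1$ and $H_A>b_a$, then $H_S-H_A<\frac65jL$. The contribution of this event is at most
\[
e^{jL/10}\,\E e^{H_S-(H_S-H_A)/12}\le2\exp\Big(\frac{jL}{10}-\frac{11}{144}(I-I_a)\Big)\le2n^{-j/100}.
\]
There are at most $k^j$ sets of size $k-j$, so these terms sum to $O(k^{-9})$.
\end{proof}

The weights $\tilde P_S=\kappa^{-1}n^{-k}Z_S$ give the label $v$ total mass $D_v/n$, where
\[
D_v=\kappa^{-1}n^{1-k}\sum_{S\ni v}Z_S.
\]
The next lemma shows that these weights nearly form a coupling.

\begin{lemma}\label{lem:deg}
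For every label $v$, we have $\E|D_v-1|=O(k^{-8})$.
\end{lemma}

\begin{proof}
If $x_v$ is not regular then $D_v=0$, and this has probability at most $e^{-k^2/4}$. So condition on a regular $x_v$. By Lemma~\ref{lem:first} it suffices to bound the conditional variance.

If $S\cap S'=\{v\}$, then $Z_S$ and $Z_{S'}$ are independent. Suppose instead that $S\cap S'=A\ni v$ with $|A|=a\ge2$. When $Z_S\ne0$, the points of $A$ are regular and $H_A\le b_a$. In that case Lemma~\ref{lem:mgf} gives
\[
\E\big[Z_{S'}\mid(x_u)_{u\in S}\big]\le e^{H_A}\,\E\big[e^{H_{S'}-H_A}\mid(x_u)_{u\in A}\big]\le2e^{b_a}.
\]
Hence $\E[Z_SZ_{S'}\mid x_v]\le4\kappa e^{b_a}$. For each $S$ there are at most $\binom{k-1}{a-1}n^{k-a}$ such tuples $S'$. Therefore
\begin{align*}
\mathrm{Var}(D_v\mid x_v)&\le\frac4\kappa\sum_{a=2}^k\binom{k-1}{a-1}n^{1-a}e^{b_a}\\
&\le4k\Big(\sum_{a\ge2}(kn^{-1/4})^{a-1}+\frac en\sum_{j\ge0}(kn^{-1/5})^j\Big)=O(k^2n^{-1/4}).
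\end{align*}
This is $O(k^{-16})$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
Define $\bar U$ like $U$, but with each $h_e$ clipped to $[-k,k]$. Then $\bar U=U$ on regular inputs. Every coupling gives a label mass $1/n$, so changing one point changes $\bar U$ by at most $2k^2/n$. By McDiarmid's inequality,
\begin{equation}\label{eq:conc}
\PP\big(|\bar U-\E\bar U|>1/2\big)\le2e^{-n/(8k^5)}\le e^{-k^2/4}.
\end{equation}
It thus suffices to show that $I-1/2\le\E\bar U\le kL+2$.

For the upper bound, Lemma~\ref{lem:mgf} gives $\E\sum_Se^{H_S}\le2n^k$. Hence
\begin{equation}\label{eq:max}
\PP\big(\max_SH_S>kL+s\big)\le2e^{-s}\qquad\text{for all }s.
\end{equation}
Take $s=\ln4$ and combine this with~\eqref{eq:conc} and Lemma~\ref{lem:reg}. We get $\E\bar U\le kL+\ln4+1/2\le kL+2$.

For the lower bound we round $\tilde P$ to a coupling, in the manner of~\cite{AWR17}. Let $\rho=\frac1n\sum_v|D_v-1|$, so that $\E\rho=O(k^{-7})$ by Lemma~\ref{lem:deg}. The total mass of $\tilde P$ is at least $1-\rho$. Divide each $\tilde P_S$ by $\max(1,\max_{v\in S}D_v)$. This removes mass at most $\frac1n\sum_v(D_v-1)_+\le\rho$, and afterwards every label has mass at most $1/n$. Adding the suitably normalized product of the $k$ deficit vectors gives a coupling.

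This coupling has mass at least $1-2\rho$ on good tuples, whose clipped score is at least $I$. Every tuple has clipped score at least $-k^3/2\ge I-k^3$. Thus $\bar U\ge I-2\rho k^3$, and $\E\bar U\ge I-o(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:red}}\label{ssec:red}

For a pair $e$ of points, define a running likelihood ratio and a stopped version of it:
\[
\ell_e(t)=\prod_{t'\le t}(1+\theta\xi_{e,t'}),\qquad\tau_e=\inf\{t:\ell_e(t)>3/2\},\qquad\bar\ell_e(t)=\ell_e(\min(t,\tau_e)).
\]
Since $\theta B^2=o(1)$, we always have $0<\bar\ell_e(t)<2$. Write $\ell_e=\ell_e(d)$ and $\bar\ell_e=\bar\ell_e(d)$, and let
\[
\Lambda_S=\prod_{e\subseteq S}\ell_e,\qquad\bar\Lambda_S=\prod_{e\subseteq S}\bar\ell_e.
\]
On a regular input, expanding the logarithm gives $\ln\ell_e=h_e+O(d^{-0.4})$. Summing over the $\binom k2$ pairs,
\begin{equation}\label{eq:Lambda}
\Lambda_S\ge e^{H_S-1}\qquad\text{for every tuple $S$ of a regular input.}
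\end{equation}

\begin{lemma}[Embedding for planted clique]\label{lem:embed}
There is a randomized $\poly(n)$-time algorithm that takes $G\sim\cG^+(k,m)$ and assigns a point of $\R^d$ to each vertex, with the following property. Conditionally on the planted clique being $S$, the output has density at least $\bar\Lambda_S/2$ with respect to $\cD^{\otimes kmd}$.
\end{lemma}

\begin{proof}
Let $e$ range over pairs of vertices in different parts, and define
\[
w_e(t)=\begin{cases}\bar\ell_e(t),&e\text{ is an edge of }G,\\2-\bar\ell_e(t),&\text{otherwise.}\end{cases}
\]
Then $w_e(0)=1$ and $w_e(t)/w_e(t-1)=1+\theta a_{e,t}\xi_{e,t}$ for the following coefficients. If $\tau_e<t$, then $a_{e,t}=0$. Otherwise $a_{e,t}=1$ for an edge, and $a_{e,t}=-\ell_e(t-1)/(2-\ell_e(t-1))$ for a non-edge. In all cases $|a_{e,t}|\le3$, and $a_{e,t}$ is determined by $G$ and the first $t-1$ coordinates.

For $t=1,\dots,d$, the algorithm draws the $t$-th coordinates of all $km$ points jointly, with density proportional to $\prod_e(1+\theta a_{e,t}\xi_{e,t})$ with respect to $\cD^{\otimes km}$. Apply Lemma~\ref{lem:col} with all $s_e=1$. The product lies in $[1/2,2]$, so rejection sampling is efficient. Each normalizing constant is $1+O(d^{-1.1})$, so the product of all $d$ of them is at most $2$. The ratios telescope. Hence, given $G$, the output has density at least $\frac12\prod_ew_e(d)$.

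Now average over $G$. A pair inside $S$ is always an edge and contributes $\bar\ell_e$. Every other pair is an independent fair coin and contributes $\frac12\bar\ell_e+\frac12(2-\bar\ell_e)=1$.
\end{proof}

Stopping was needed to keep $2-\bar\ell_e$ positive. The next lemma bounds what it costs.

\begin{lemma}\label{lem:stop}
On random clouds, every tuple $S$ satisfies $\E[\Lambda_S^2/\bar\Lambda_S]\le2e^\zeta$.
\end{lemma}

\begin{proof}
Let $s=k/(20L)$, so that $1\le s\le k-1$. For every pair, either $\bar\ell_e=\ell_e$ or $\bar\ell_e>3/2$. Consequently
\[
\frac{\Lambda_S^2}{\bar\Lambda_S}\le\sum_J\Big(\frac23\Big)^{s|J|}\prod_{e\notin J}\ell_e\prod_{e\in J}\ell_e^2\,\bar\ell_e^{\,s-1},
\]
where $J$ ranges over sets of pairs in $S$. Indeed, the term $J=\{e:\bar\ell_e>3/2\}$ alone is at least the left side.

Fix $J$. The two products together equal $\prod_t\prod_e(1+\theta\xi_{e,t})^{s_{e,t}}$. Here $s_{e,t}=1$ for $e\notin J$. For $e\in J$, the exponent is $s+1$ when $t\le\tau_e$ and $2$ afterwards. These exponents are determined by the first $t-1$ coordinates, and $s_{e,t}(s_{e,t}-1)\le2s^2$. Apply Lemma~\ref{lem:col} conditionally on the earlier coordinates, for $t=d,d-1,\dots,1$. The expectation of the product is at most $2\exp(|J|\sigma^2s^2)\le2\exp(|J|s/5)$. Since $\ln(3/2)>2/5$,
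\[
\E\frac{\Lambda_S^2}{\bar\Lambda_S}\le2\sum_Je^{-s|J|/5}=2\big(1+e^{-k/(100L)}\big)^{\binom k2}\le2e^\zeta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Embed the graph using Lemma~\ref{lem:embed}. Give the $m$ points of part $i$ uniformly random distinct labels in cloud $i$, and fill the other labels with fresh points from $\cD^{\otimes d}$. Run the algorithm to get a box $T$. Output the vertices whose labels lie in $\bigcup_iT_i$.

Let $S$ be the set of labels of the clique, and $R$ the set of labels of the other vertices. We succeed if $S\in T$ and $R$ is disjoint from $\bigcup_iT_i$. The tuple $S$ is uniform. Given $S$ and $R$, the input has density at least $\bar\Lambda_S/2$ with respect to random clouds, and this bound does not involve $R$. Given $S$, the set $R$ avoids any fixed box with probability at least $1-km\sqrt n/(n-1)\ge1/2$. Therefore
\begin{equation}\label{eq:change}
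\PP(\text{success})\ge\frac14\,\E\Big[n^{-k}\sum_{S\in T}\bar\Lambda_S\Big],
\end{equation}
where on the right the algorithm is run on random clouds.

By Lemmas~\ref{lem:reg} and~\ref{lem:stop} and Markov's inequality, the following three events hold together with probability at least $\alpha/2$. The box contains a tuple $S$ with $H_S\ge kL-\Delta$; the input is regular; and $\sum_{S'}\Lambda_{S'}^2/\bar\Lambda_{S'}\le8n^ke^\zeta/\alpha$. When they hold, \eqref{eq:Lambda} gives
\[
\bar\Lambda_S\ge\frac{\alpha\,\Lambda_S^2}{8n^ke^\zeta}\ge\frac\alpha8\,n^ke^{-2\Delta-2-\zeta}.
\]
Substitute this into~\eqref{eq:change} and use $64e^2<500$.
\end{proof}

\section{Hardness of computing the value}\label{sec:value}

This section proves Theorem~\ref{thm:value}. The gradient of $U$ with respect to the first cloud shows which points are matched to which. We recover this gradient from an algorithm that is usually wrong, using the following lemma. Its proof is in Appendix~\ref{app:decode}.

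\begin{lemma}[Decoding an affine function]\label{lem:decode}
Let $\alpha,\eps\in(0,1/2)$ and $R\ge1$. Let $b\in\R$ and $g\in\R^N$ be unknown, with $|b|,\|g\|\le R$. Suppose a randomized oracle $f$ satisfies
\[
\PP_{z\sim\cN(0,\mathrm{Id})}\big(|f(z)-b-\ip gz|\le\eps\big)\ge\alpha.
\]
Then an algorithm running in time $\poly(N,1/\alpha,\log(R/\eps))$ outputs, with probability at least $(\alpha\eps/R)^{O(1)}$, a vector $\hat g$ with $\|\hat g-g\|\le\eps\,(N/\alpha)^{O(1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Suppose an algorithm attains accuracy $\eps=n^{-C'}$ with probability $\alpha=n^{-C}$ for infinitely many $n$, where $C>0$ and $C'$ is large in terms of $C$ and $\delta$. By Proposition~\ref{prop:mot} it also computes $U$ to accuracy $\eps$, since $k^2\theta/2\le1$. We argue with unrounded Gaussians. Rounding changes $U$, the scores and the laws of our queries by $n^{-\omega(1)}$.

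\emph{Step 1: $U$ is locally affine.} Let $x\in\R^N$, with $N=nd$, be the first cloud. Fix regular values for the other points and write $U=u(x)$. For each coupling $P$, the function $\ip HP$ is affine in $x$. The blocks of its gradient are
\[
g_v=\theta\sum_{w\ne v}P_{vw}\,x_w\qquad(v\text{ in the first cloud}),
\]
where $P_{vw}$ is the mass of the tuples containing both $v$ and $w$. Since $\sum_{w\ne v}P_{vw}\le k/n$, we have $\|g_v\|\le k/n$ and $\|g\|\le1$. Thus $u$ is convex and $1$-Lipschitz. From now on, let $P$ be a vertex of the polytope of couplings that is optimal at $x$, and let $g$ be its gradient.

Let $\eta=\eps^{2/3}$, and let $z\sim\cN(0,\mathrm{Id})$ be independent of the input. The remainder $u(x+\eta z)-u(x)-\eta\ip gz$ is nonnegative. Its expectation over $x$ and $z$ is
\[
\E\,u\big(\sqrt{1+\eta^2}\,x\big)-\E\,u(x)\le\eta^2\sqrt N.
\]
So it exceeds $\eps$ with probability at most $\eps^{1/3}\sqrt N$.

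\emph{Step 2: recovering the gradient.} Let $f(z)$ be $1/\eta$ times the algorithm's estimate of $u(x+\eta z)$. The laws of $x+\eta z$ and $x$ are within $\eta^2N$ in total variation. Hence, with probability at least $\alpha/2$ over the input and $z$,
\[
|f(z)-u(x)/\eta-\ip gz|\le2\eps^{1/3}.
\]
For a set of inputs of probability at least $\alpha/4$, this holds with conditional probability at least $\alpha/4$. By Lemmas~\ref{lem:reg} and~\ref{lem:U} and by~\eqref{eq:max}, a subset of probability at least $\alpha/8$ consists of inputs that are also regular and satisfy
\[
U\ge I-1,\qquad\max_SH_S\le kL+\ln(32/\alpha).
\]
Fix such an input. For $C'$ large, Lemma~\ref{lem:decode} produces $\hat g$ with $\|\hat g-g\|\le n^{-3}$, with probability at least $n^{-O(1)}$.

\emph{Step 3: from the gradient to a box.} The quantity $kL+\ln(32/\alpha)-H_S$ is nonnegative and has mean $O(L)$ under $P$. So tuples of score at least $kL-O(L)$ carry at least half of the mass of $P$. A vertex has at most $nk$ nonzero entries. Hence one such tuple $S$ has $P_S\ge1/(2nk)$.

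Choose a uniformly random label $v$ in the first cloud. It lies in $S$ with probability $1/n$. By regularity, every label $w$ in another cloud satisfies
\[
\frac{\ip{\hat g_v}{x_w}}{\theta d}=P_{vw}+O\Big(\frac{d^{-0.4}}n+\frac{k^2}{n\sqrt d}+\frac1{\sigma n^3}\Big)=P_{vw}+o\Big(\frac1{nk}\Big).
\]
Let $T_1=\{v\}$. For $i\ge2$, let $T_i$ consist of the labels $w$ in cloud $i$ for which the left side is at least $1/(4nk)$. Every such $w$ has $P_{vw}\ge1/(8nk)$, and these masses sum to $1/n$ over a cloud. So $|T_i|\le8k$ and $T$ is a box. If $v\in S$, then $S\in T$.

With probability at least $n^{-O(1)}$ we have therefore found a box containing a tuple of score $kL-O(L)$. This contradicts Corollary~\ref{cor:box}.
\end{proof}

\section{Hardness of generalized Wasserstein barycenters}\label{sec:pq}

Fix $p,q\in(1,\infty)$, let $\cD$ be uniform on $\{-1,1\}$, and put $\cost^{p,q}_S=\min_y\frac1k\sum_{v\in S}\|x_v-y\|_q^p$. Constants in this section may depend on $p$ and $q$. This cost has no closed form. On random clouds, however, it is an affine function of the score up to the error that our reduction tolerates.

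\begin{lemma}\label{lem:pq}
There are deterministic numbers $\lambda_0$ and $\lambda=\Theta\big(d^{p/q-1}/(k^2\theta)\big)$ such that, with probability $1-n^{-\omega(1)}$, every tuple satisfies $\cost^{p,q}_S=\lambda_0-\lambda\,(H_S+O(L))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pq}]
The optimal value equals $\min_P\ip{\cost^{p,q}}P$ by~\cite[Proposition 2.1]{AB22}. The allowed error is $O(\lambda L)$. Given a solution $\nu$ within this error, proceed as in Proposition~\ref{prop:mot}, using transport plans that are optimal to within $\lambda$. This gives a coupling $P$ of polynomial support whose cost is within $O(\lambda L)$ of optimal. By Lemma~\ref{lem:pq}, $\ip HP\ge U-O(L)$. Apply Lemma~\ref{lem:U} and Corollary~\ref{cor:box} to the best tuple in its support.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pq}]
For $s\in[-1,1]$ let
\[
\varphi(s)=\min_{y\in\R}\ \frac{1+s}2|1-y|^q+\frac{1-s}2|1+y|^q.
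\]
The minimizer $y(s)$ is unique and lies in $[-1,1]$. The function $\varphi$ is even and bounded, and by the implicit function theorem it is smooth near $0$. Expanding there gives $\varphi(s)=1-c_qs^2+\psi(s)$, where $c_q=q/(2q-2)$ and $\psi(s)=O(s^4)$ on $[-1,1]$.

Fix $S$, and let $\bar x$ be the mean of its points. Put $y^*_t=y(\bar x_t)$ and $r_v=\|x_v-y^*\|_q^q$. Then
\begin{equation}\label{eq:Phi}
\Phi:=\frac1k\sum_{v\in S}r_v=\sum_t\varphi(\bar x_t)=d-\frac{c_qd}k-\frac{2c_q(H_S+I)}{k^2\theta}+\sum_t\psi(\bar x_t).
\end{equation}
The variables $\psi(\bar x_t)$ are independent and bounded, and they have variance $O(k^{-4})$. Each $r_v$ is a sum of $d$ independent bounded terms. By symmetry all $r_v$ have the same mean $\bar r=\Theta(d)$. Let $\omega=\sqrt{kL/d}$. Apply the Bernstein and Hoeffding inequalities with a union bound over all tuples. With probability at least $1-n^{-k}$, every $S$ satisfies
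\begin{equation}\label{eq:dev}
\sum_t\psi(\bar x_t)=d\,\E\psi(\bar x_1)+O\big(\sqrt{dL/k^3}\big),\qquad r_v=\bar r\,(1+O(\omega))\quad(v\in S).
\end{equation}
The first-order terms cancel on averaging, so $\frac1k\sum_vr_v^a=\Phi^a(1+O(\omega^2))$ for every fixed $a>0$.

Taking $y=y^*$ gives $\cost_S^{p,q}\le\Phi^{p/q}(1+O(\omega^2))$. For the reverse bound, let $f_v\in\R^d$ have coordinates $\mathrm{sign}(x_{v,t}-y_t^*)\,|x_{v,t}-y_t^*|^{q-1}$. The optimality of each $y_t^*$ gives $\sum_vf_v=0$. Let $p',q'$ be the conjugate exponents, so that $\|f_v\|_{q'}=r_v^{1/q'}$. For every $y$, H\"older's inequality gives
\[
\Phi=\frac1k\sum_v\ip{f_v}{x_v-y}\le\Big(\frac1k\sum_vr_v^{p'/q'}\Big)^{1/p'}\Big(\frac1k\sum_v\|x_v-y\|_q^p\Big)^{1/p}.
\]
Thus $\cost_S^{p,q}=\Phi^{p/q}(1+O(\omega^2))$. Expanding around $\bar r$,
\[
\cost_S^{p,q}=\bar r^{\,p/q}+\frac pq\,\bar r^{\,p/q-1}\big(\Phi-\bar r+O(kL)\big).
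\]
Finally substitute~\eqref{eq:Phi} and~\eqref{eq:dev}, and use $kL\le\sqrt{dL/k^3}=\Theta\big(L/(k^2\theta)\big)$.
\end{proof}

\section{Discussion and outlook}\label{sec:disc}

Under planted clique conjectures, the curse of dimensionality found in~\cite{AB22} is a property of almost every input in the range~\eqref{eq:range}. Independence, symmetry and Gaussianity of the generative process do not remove it. Our lower bounds concern the barycenter of the observed clouds. They are not lower bounds for estimating a population barycenter, which in this model is simply $\cD^{\otimes d}$.

Three questions remain open. The first is the true approximation threshold. It is natural to guess that $2\sqrt2/3$ is optimal for all $k$ in our range, but we prove only an unspecified constant gap, and only for $k=\Theta(\ln n)$. The second is the complexity outside~\eqref{eq:range}, in particular for polylogarithmic $d$, for sublogarithmic $k$, and for $k\ge n$. The third is whether the polynomial-time form of the ordinary planted clique conjecture suffices. Our proof needs exactly one clique vertex in each cloud, and arranging this by a random partition costs a factor $e^{\Theta(k)}$.

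\appendix

\section{Deferred proof details}\label{app}

\subsection{Proofs of Lemmas~\ref{lem:reg}, \ref{lem:mgf} and~\ref{lem:col}}\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
By Hoeffding's inequality, a point violates the norm condition with probability at most $\exp(-d^{0.19})\le e^{-k^2}$. Condition on a point $x_u$ that satisfies it, and let $e=\{u,v\}$. The sum $\sum_t\xi_{e,t}^2$ has independent terms in $[0,B^4]$, and its mean is within $2d^{0.6}$ of $d$. So the third condition also fails with probability at most $e^{-k^2}$.

The sum $\ip{x_u}{x_v}$ has independent terms bounded by $B^2$. Its mean is at most $B$ in absolute value, and its variance is at most $(1+o(1))d$. By Bernstein's inequality, the second condition fails with probability at most $e^{-k^2/3}$. A union bound over at most $(nk)^2$ pairs completes the proof, since $k\ge20L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
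We have $|Y_t|\le\theta k^2B^2\le y$. Every pair contains a label outside $A$, so~\eqref{eq:law} gives $|\E Y_t|\le\theta k^2B/d\le y^3$. Next consider $\sum_t\E\,\xi_{e,t}\xi_{e',t}$. There are three cases.
\begin{itemize}
\item If $e=e'$, the sum is $d+O(d^{0.6})$.
\item If some label outside $A$ lies in exactly one of $e$ and $e'$, the sum is $O(B^3)$ by~\eqref{eq:law}.
\item Otherwise $e=\{w,u\}$ and $e'=\{w,v\}$, with $w\notin A$ and distinct $u,v\in A$. The sum is then $(1+O(1/d))\ip{x_u}{x_v}=O(d^{0.6})$.
\end{itemize}
Hence $\sum_t\E Y_t^2=\sigma^2\sum_es_e^2+O(k^4d^{-0.4})$. Finally, the $Y_t$ are independent, and $\ln\E e^{Y_t}=\frac12\E Y_t^2+O(y^3)$. The last claim follows because $\sum_es_eh_e=\sum_tY_t-\frac{\sigma^2}2\sum_es_e$ and $dy^3\le d^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:col}]
Write $\xi_e=z_uz_v$, and let $y=3N^2kB^2/\sqrt d$. Since $N\le d^{0.051}$, we have $y\le3d^{-0.395}$. Put
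\[
Y_1=\theta\sum_es_ea_e\xi_e,\qquad Y_2=\frac{\theta^2}2\sum_es_ea_e^2\xi_e^2.
\]
Then $|Y_1|\le y$, $|Y_2|\le y^2$ and $\ln\Pi=Y_1-Y_2+O(y^3)$. So $\Pi=1+Y_1-Y_2+Y_1^2/2+O(y^3)$, and in particular $\Pi\in[1/2,2]$. By~\eqref{eq:law} we have $\E\xi_e=O(1/d)$ and $\E\xi_e^2=1+O(1/d)$, and $\E\xi_e\xi_{e'}=O(1/d)$ for $e\ne e'$. Therefore
\[
\E\,\Pi=1+\frac{\theta^2}2\sum_ea_e^2s_e(s_e-1)+O(y/d+y^3).
\]
The middle term is $O(y^2)$ and $y^3=O(d^{-1.1})$, which gives the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:amp}}\label{app:amp}

In each run, add $m-r$ new vertices to every part, with fresh random edges. Randomly relabel each part and call the algorithm. Keep the output if it is a $k$-clique of the original graph.

For the analysis, fix the location of the clique. The remaining edge indicators of the padded graph $G$ are uniform bits. Let $f(G)\in[0,1]$ be the probability that the planted clique is returned after the random relabeling. Then $\E f\ge\beta$. So the law $Q$ with density $f/\E f$ has relative entropy at most $\ln(1/\beta)\le L^3$ with respect to the uniform law.

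Restrict $G$ to the clique together with $r-1$ other random vertices from each part. Every bit has an endpoint outside the clique, so it is retained with probability at most $r/m$. By Shearer's inequality, the restriction of $Q$ has average relative entropy at most $(r/m)L^3=o(1)$. By symmetry, all these restrictions have the same law. Its density is $f'/\E f$, where $f'(G')$ is the success probability of one run on the small graph $G'$.

Pinsker's inequality now gives $\E|f'/\E f-1|=o(1)$. So $f'(G')\ge\beta/2$ with probability $1-o(1)$ over $G'\sim\cG^+(k,r)$. For such $G'$, the probability that all $\lceil n/\beta\rceil$ runs fail is at most $e^{-n/2}$.\qed

\subsection{Proof of Lemma~\ref{lem:decode}}\label{app:decode}

Let $\rho=\alpha^2/2$. Let $M=\lceil C_1N/\rho^2\rceil$ for a large absolute constant $C_1$, and let $\eps_1=10^3M\eps/\rho$.

\emph{The algorithm.} Draw $y\sim\cN(0,\mathrm{Id})$. Draw guesses $\hat b$ and $\hat c$ uniformly from $[-3R/\sqrt\rho,\,3R/\sqrt\rho]$. Then perform $M$ independent trials. In each trial, draw $t$ uniformly from $[1,2]$ and $y'\sim\cN(0,\mathrm{Id})$, and query $f$ at
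\[
z=\frac{y-ty'}{\sqrt{1+t^2}}\qquad\text{and}\qquad z'=\frac{ty+y'}{\sqrt{1+t^2}}.
\]
Accept $z'$ if
\[
\big|f(z)+tf(z')-(1+t)\hat b-\sqrt{1+t^2}\,\hat c\big|\le9\eps.
\]
Finally, use linear programming to find $\hat g$ with $|f(z')-\hat b-\ip{\hat g}{z'}|\le2\eps_1$ for all accepted $z'$.

\emph{Analysis.} Write $E(z)=f(z)-b-\ip gz$ for the error of a query. Call a trial \emph{clean} if $|E(z)|,|E(z')|\le\eps$. Call it \emph{misleading} if $|E(z)+tE(z')|\le15\eps$ but $|E(z')|>\eps_1$. Before conditioning on $y$, the vectors $z,z'$ are independent standard Gaussians, and they are independent of $t$. So a trial is clean with probability at least $2\rho$, and misleading with probability at most $30\eps/\eps_1$.

By the Markov and Chebyshev inequalities, with probability at least $\rho/2$ the vector $y$ has three properties. Given $y$, a trial is clean with probability at least $\rho$; it is misleading with probability at most $120\eps/(\rho\eps_1)=0.12/M$; and $|\ip gy|\le2R/\sqrt\rho$. Fix such a $y$. With probability $\Omega(\rho\eps^2/R^2)$, the guesses satisfy $|\hat b-b|\le\eps$ and $|\hat c-\ip gy|\le\eps$. Assume they do.

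Since $z+tz'=\sqrt{1+t^2}\,y$, the tested quantity is within $6\eps$ of $|E(z)+tE(z')|$. So clean trials are accepted, and an accepted trial that is not misleading has $|E(z')|\le\eps_1$.

For a unit vector $w$, given $y$ and $t$, the variable $\ip w{z'}$ is Gaussian with variance at least $1/5$. Hence the slab $|\ip w{z'}|\le\rho/16$ has probability at most $\rho/8$. Slabs have VC dimension $O(N)$. By uniform convergence and our choice of $M$, the following events hold together with probability at least $1/2$. No trial is misleading; at least $\rho M/2$ trials are clean; and every such slab contains at most $\rho M/4$ of the points $z'$.

In that case $g$ is feasible for the linear program. So $|\ip{\hat g-g}{z'}|\le4\eps_1$ for every accepted $z'$. Some accepted $z'$ lies outside the slab in the direction of $\hat g-g$. Therefore $\|\hat g-g\|\le64\eps_1/\rho$, as required.\qed

\subsection{The greedy algorithm in Theorem~\ref{thm:gain}}\label{app:greedy}

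The algorithm builds $n$ disjoint tuples, adding one cloud at a time. After $i$ clouds, let $y_1,\dots,y_n$ be the sums of the points in the partial tuples. Scan the points $x$ of cloud $i+1$ in order. Attach each to the tuple that maximizes $\ip x{y_j}$ among those not yet extended. At the end, output the uniform measure $\nu$ on the means of the tuples.

Each $x$ is independent of the earlier choices. So the selected inner product always has nonnegative conditional expectation. If the first $i$ clouds are regular, then $\|y_j-y_{j'}\|^2\ge(2-o(1))\,id$ for all $j\ne j'$. In that case, as long as at least $n/L$ tuples remain, the Sudakov--Fernique inequality bounds the conditional expectation below by $(1-o(1))\sqrt{2idL}$. By Lemma~\ref{lem:reg} and the formula for $\cost_S$ in Proposition~\ref{prop:mot},
\[
\E\,\Gamma(\nu)\ge(1-o(1))\,\frac2{k^2}\sum_{i=1}^{k-1}\sqrt{2idL}=\Big(\frac{2\sqrt2}3-o(1)\Big)\cdot2\sqrt{dL/k}.
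\]
This completes the proof of Theorem~\ref{thm:gain}.\qed

\end{document}
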